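# TRANSFERRING STABLE SET ALGORITHMS TO CLOSED BIDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized stable set problem is linear optimization over the 0–1 solutions of a degree-two inequality system, given as a closed (simple and transitive) bidirected graph. Tamura solved it in polynomial time when the underlying undirected graph is perfect, and a few other classes were later treated one at a time. We compare it with the maximum weighted stable set problem on the underlying graph, for every closed bidirected graph on $n$ vertices. Our main theorem converts any $(\max,+)$ dynamic program of size $s$ for the underlying graph into one of size $O(ns)$ for the generalized problem. Exactness is preserved, and so is the approximation ratio for nonnegative weights. The conversion extends to programs that call a stable set routine for comparability graphs. For exact $(\max,+)$ programs we prove a converse, with size $s^{O(\log n)}$. For arbitrary algorithms and nonnegative weights, we show that the approximation ratios of the two problems agree within a factor $O(\log n)$. Whether every exact polynomial time algorithm transfers remains open.

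## 1 Introduction

In a *bidirected graph* $G=(V,E)$, each edge carries a sign at each of its two ends [9]. Give every vertex $v$ a variable $x_v$, and read an edge between $u$ and $v$ as an inequality:

$$
\begin{array}{rl}
x_u+x_v\le 1 & \text{if the signs at } u,v \text{ are } (+,+),\\
x_u+x_v\ge 1 & \text{if they are } (-,-),\\
x_u\le x_v & \text{if they are } (+,-).
\end{array}
$$

A *solution* of $G$ is a 0–1 vector satisfying all these inequalities. The *generalized stable set problem* asks for a solution maximizing a given linear function. After adding a constant to the objective, it takes the form

$$
\text{maximize}\Big\{\sum_{v\in V}\big(c(v^+)\,x_v+c(v^-)(1-x_v)\big)\ \Big|\ \boldsymbol x \text{ is a solution of } G\Big\},\qquad \boldsymbol c\ge \boldsymbol 0. \tag{1.1}
$$

Approximation ratios always refer to this form. We write $n=|V|$ and assume $n\ge2$.

After polynomial time preprocessing, a feasible system is described by a *closed* bidirected graph [19, 27], defined in Section 2. Forgetting the signs gives the *underlying graph* $\underline G$. Closedness is essential if $\underline G$ is to say anything about (1.1). Indeed, replacing each constraint $x_u+x_v\le1$ of an ordinary stable set problem by $x_u\le x_e$ and $x_e+x_v\le1$, with a new variable $x_e$, makes the underlying graph bipartite.

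Johnson and Padberg [19] began the extension of perfect graph theory to these systems. Ikebe and Tamura [18] and Sewell [25] proved that a closed $G$ is perfect exactly when $\underline G$ is. Tamura [27] showed that (1.1) is then solvable in polynomial time, and Fujie and Tamura [13] gave a semidefinite proof. Tamura's reduction deletes edges. It preserves perfectness, but it can destroy other properties of $\underline G$, such as being claw-free. Nakamura and Tamura designed separate algorithms for claw-free [23] and for triangulated [24] underlying graphs.

These results raise a general question: how far is the difficulty of (1.1) determined by that of the maximum weighted stable set problem on $\underline G$? We give three answers, each valid for every closed bidirected graph.

(a) Every dynamic program for stable sets of $\underline G$ that uses only max and plus, and whose structure does not depend on the weights, solves (1.1) once suitable terms are added to its transitions. The size grows by a factor $O(n)$ and the approximation ratio is unchanged. The conversion also applies to programs that call a stable set routine for comparability graphs, or for a larger class of perfect graphs (Theorems 3.3 and 3.5).

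(b) Conversely, an exact max-plus program of size $s$ for (1.1) gives one of size $s^{O(\log n)}$ for $\underline G$ (Theorem 4.2). So the signs affect the best program size at most quasi-polynomially.

(c) Any $\rho$-approximation algorithm for one of the two problems gives an $O(\rho\log n)$-approximation algorithm for the other (Theorem 5.3).

Statement (a) is the main result. It yields polynomial time algorithms for, among others, circle graphs, graphs without asteroidal triples, and graphs with polynomially many minimal separators as underlying graphs. We do not settle the general question completely. We do not know whether an arbitrary exact algorithm for $\underline G$ gives an exact algorithm for (1.1), nor whether the losses in (b) and (c) are necessary.

Section 2 collects the facts about closed bidirected graphs that we need and defines our model of a program. Sections 3, 4 and 5 prove (a), (b) and (c). Section 6 treats particular classes of graphs and ends with an example.

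## 2 Preliminaries

A bidirected graph is *simple* if it has no loops and no two edges with the same ends. It is *transitive* if, for any edges $uv$ and $vu'$ with opposite signs at $v$, there is an edge $uu'$ with the sign of the first at $u$ and the sign of the second at $u'$. It is *closed* if it is both. From now on $G$ is closed.

Each vertex $v$ has two *literals*: $v^+$, meaning $x_v=1$, and $v^-$, meaning $x_v=0$. For a literal $a$, let $\bar a$ be the other literal of the same vertex. An edge with signs $\sigma$ at $u$ and $\tau$ at $v$ forbids exactly the pair $u^\sigma,v^\tau$. Two literals *conflict* if they form a forbidden pair or a pair $a,\bar a$. The *conflict graph* $L(G)$ has the literals as vertices and the conflicts as edges. We identify a solution with its set of $n$ true literals. We write $b\Rightarrow a$ if $b$ conflicts with $\bar a$. A solution containing $b$ then contains $a$.

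The first lemma is standard. Its part (a) is the property in Favaron's characterization of very well covered graphs [11].

**Lemma 2.1.**

(a) *If $b$ conflicts with $a$, and $b'$ conflicts with $\bar a$, then $b$ conflicts with $b'$.*

(b) *The relation $\Rightarrow$ is a partial order.*

(c) *The maximal stable sets of $L(G)$ are the solutions of $G$.*

**Proof.** Part (a) is immediate if $b=\bar a$ or $b'=a$. Otherwise the two conflicts come from edges with opposite signs at the vertex of $a$. Their other ends differ because $G$ is simple, and transitivity gives the required edge.

The relation $\Rightarrow$ is reflexive, and it is transitive by (a). If $a\ne b$ and $a\Rightarrow b\Rightarrow a$, then two different edges join the vertices of $a$ and $b$, which is impossible.

Let $X$ be a maximal stable set of $L(G)$. If it contained neither $a$ nor $\bar a$, each of them would conflict with a member of $X$. These members would conflict by (a). So $X$ is a solution. The converse is clear. ∎

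Thus (1.1) is the maximum weighted stable set problem on $L(G)$. To relate it to $\underline G$, define for each literal $a$

$$
T(a)=\{u\in V\mid u^+\Rightarrow a \text{ or } u^-\Rightarrow a\}.
$$

Two vertex sets of an undirected graph *touch* if they share a vertex or are joined by an edge.

**Lemma 2.2.** *Let $a$ be a literal of the vertex $v$.*

(a) *If $b$ conflicts with $a$, then $T(b)\subseteq T(\bar a)$.*

(b) *A set meeting $T(a)$ and a set meeting $T(\bar a)$ touch in $\underline G$.*

(c) $T(a)\cap T(\bar a)=\{v\}$.

**Proof.** In (a) we have $b\Rightarrow\bar a$, and $\Rightarrow$ is transitive. For (b), suppose that $b\Rightarrow a$ and $b'\Rightarrow\bar a$. Then $b$ and $b'$ conflict by Lemma 2.1(a), so their vertices are equal or adjacent. For (c), both sets contain $v$, and any other common vertex would be joined to $v$ by two edges. ∎

The next lemma extends the fact that an ideal of a partial order is generated by an antichain.

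**Lemma 2.3.** *For every solution $X$, some stable set of $\underline G$ meets $T(a)$ for all $a\in X$.*

**Proof.** Let $M$ consist of the literals of $X$ that are implied by no other literal of $X$. Among the vertices of these literals, choose a maximal set $A$ that is stable in $\underline G$.

Given $a\in X$, take $b\in M$ with $b\Rightarrow a$. If the vertex of $b$ lies in $A$, we are done. Otherwise it is adjacent to a vertex $u\in A$. Let $b'\in M$ be the literal of $X$ at $u$. The edge between the two vertices does not forbid the pair $b,b'$, because $X$ is a solution. It forbids neither $b,\bar b'$ nor $\bar b,b'$, by the definition of $M$. Hence it forbids $\bar b,\bar b'$. Then $\bar b'\Rightarrow b\Rightarrow a$, so $u\in T(a)$. ∎

We now define programs. For an undirected graph $F$ and weights $\boldsymbol w\ge\boldsymbol0$, let $\alpha(F,\boldsymbol w)$ be the maximum weight of a stable set.

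A *circuit over $F$* is a finite acyclic digraph with two kinds of nodes. An *input* has no children and is labelled by a vertex of $F$. A *gate* $g$ has a list of children $h_1,\dots,h_k$, where $k\ge0$, and an undirected graph $\Gamma_g$ on the positions $1,\dots,k$, called its *pattern*. Every node is reachable from a distinguished node, the *output*. The *support* $S(g)$ is the set of labels of the inputs reachable from $g$. We require:

(C) If $i\neq j$ are nonadjacent in $\Gamma_g$, then $S(h_i)$ and $S(h_j)$ do not touch in $F$.

Given $\boldsymbol w\ge\boldsymbol 0$, an input labelled $v$ has value $w_v$. The value of a gate is the maximum weight of a stable set of its pattern, where position $i$ is weighted by the value of $h_i$.

An input labelled $v$ *produces* the sets $\emptyset$ and $\{v\}$. A gate $g$ produces the sets $\bigcup_{i\in I}A_i$, where $I$ is stable in $\Gamma_g$ and $h_i$ produces $A_i$. By induction, the sets produced by a node are stable subsets of its support, they are closed under taking subsets, and the value of the node is their maximum weight.

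The *size* of a circuit is its number of nodes and arcs. It has *ratio* $\rho$ if its output is at least $\alpha(F,\boldsymbol w)/\rho$ for all $\boldsymbol w\ge\boldsymbol 0$. In that case the support of the output is the whole vertex set. A circuit of ratio 1 is *exact*. Testing 0–1 weights shows that an exact circuit produces every stable set.

A complete pattern computes a maximum and an edgeless pattern computes a sum. We regard a gate without children as an empty sum. A circuit with only these patterns is *tropical*. Tropical circuits are the usual model of pure dynamic programming [20], and Korhonen [21] studied them for stable sets.

As in [21, Lemma 10], condition (C) is no restriction on a max-plus computation whose output never exceeds $\alpha(F,\boldsymbol w)$. If it failed because of equal or adjacent vertices $u,u'$, the incidence vector of $\{u,u'\}$ would give output at least 2, although $\alpha(F,\boldsymbol w)=1$.

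## 3 A transformation of circuits for bidirected graphs

Let $\Phi$ be a circuit over $\underline G$ of ratio $\rho$. In view of Lemma 2.3, we would like to pay $c(a)$ to a stable set whenever it meets $T(a)$. This payment is not linear, since the set may meet $T(a)$ many times. Recording which payments have been made could take exponentially many states. We avoid such a record by paying at the step where the support still meets $T(a)$ but ceases to meet $T(\bar a)$.

A nonempty vertex set $C$ of a graph $\Gamma$ is *anticonnected* if the complement of $\Gamma[C]$ is connected. The maximal anticonnected subsets of a set are its *anticomponents*. Two sets are *complete* to each other if they are disjoint and all edges between them are present. An *expansion* of $\Gamma$ is a graph whose vertices $p$ carry anticonnected sets $C_p$ of $\Gamma$, not necessarily distinct, with $p$ and $q$ adjacent exactly when $C_p$ is complete to $C_q$.

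Call a literal $a$ *open* at a node $g$ if $S(g)$ meets both $T(a)$ and $T(\bar a)$. A literal open at a child of $g$ is open at $g$, and every literal is open at the output. If $a$ is open at a gate $g$ with children $h_1,\dots,h_k$, put

$$
I_g(a)=\{i\mid S(h_i)\cap T(a)\ne\emptyset,\ \ S(h_i)\cap T(\bar a)=\emptyset\}.
$$

We construct $\Phi^*$ from one input for each literal and one gate $g^*$ for each node $g$ of $\Phi$. If $g$ is an input labelled $v$, then $g^*$ is the maximum of the inputs $v^+$ and $v^-$. If $g$ is a gate, then $g^*$ has two kinds of positions:

- for each $i$, an *old* position with child $h_i^*$, carrying the set $\{i\}$;
- for each literal $a$ open at $g$ and each anticomponent $C$ of $I_g(a)$ in $\Gamma_g$, a *new* position whose child is the input $a$, carrying the set $C$.

The pattern of $g^*$ is the expansion of $\Gamma_g$ defined by these sets. The output of $\Phi^*$ corresponds to the output of $\Phi$.

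**Lemma 3.1.** *The digraph $\Phi^*$ is a circuit over $L(G)$.*

**Proof.** By induction, every literal in $S(g^*)$ is open at $g$. We must verify (C) at $g^*$, and there is nothing to check when $g$ is an input.

Let $p\ne q$ be positions of $g^*$. Suppose that the supports of their children contain literals $a$ and $b$, respectively, which are equal or conflict. We show that $C_p$ is complete to $C_q$. Whatever the kinds of the two positions, $S(h_i)$ meets $T(a)$ for every $i\in C_p$, and $S(h_j)$ meets $T(b)$ for every $j\in C_q$.

If both positions are new and $a=b$, then $C_p$ and $C_q$ are distinct anticomponents of $I_g(a)$, and we are done. In the remaining cases we may assume by symmetry that $p$ is new or that both are old.

We claim that $S(h_j)$ meets $T(\bar a)$ for every $j\in C_q$. If $a$ and $b$ conflict, this follows from Lemma 2.2(a). If $a=b$, then $q$ is old and $a$ is open at $h_j$.

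Next, $C_p$ and $C_q$ are disjoint. This is clear if both positions are old. If $p$ is new, it follows from the claim, because $S(h_i)$ misses $T(\bar a)$ for $i\in C_p$.

Finally, let $i\in C_p$ and $j\in C_q$. By Lemma 2.2(b), $S(h_i)$ and $S(h_j)$ touch in $\underline G$. Condition (C) for $\Phi$ shows that $i$ and $j$ are adjacent in $\Gamma_g$. ∎

**Lemma 3.2.** *Let $X$ be a solution of $G$. If a node $g$ produces $A$, then $g^*$ produces*

$$
X(g,A)=\{a\in X\mid a \text{ is open at } g,\ \ A\cap T(a)\neq\emptyset\}.
$$

**Proof.** We use induction. If $g$ is an input labelled $v$, only $v^+$ and $v^-$ are open at $g$, by Lemma 2.2(c). The solution $X$ contains just one of them, so the assertion holds.

Let $g$ be a gate and write $A=\bigcup_{i\in I}A_i$, where $I$ is stable in $\Gamma_g$ and $h_i$ produces $A_i$. Select the old positions $i\in I$. Their children produce the sets $X(h_i,A_i)$, which are contained in $X(g,A)$.

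Consider a literal $a\in X(g,A)$ lying in none of these sets. Choose $i\in I$ such that $A_i$ meets $T(a)$. Then $a$ is not open at $h_i$, and so $i\in I_g(a)$. Select the new position for $a$ whose anticomponent contains $i$.

Every selected position carries a set meeting $I$. As $I$ is stable, no two of these sets are complete to each other. The selected positions are therefore stable in the pattern of $g^*$, and together they produce $X(g,A)$. ∎

**Theorem 3.3.** *Let $G$ be a closed bidirected graph, and let $\Phi$ be a circuit over $\underline G$ of size $s$ and ratio $\rho$. Then $\Phi^*$ is a circuit over $L(G)$ of size $O(ns)$ and ratio $\rho$. It can be constructed in polynomial time, and each of its patterns is $K_2$ or an expansion of a pattern of $\Phi$.*

**Proof.** A position $i$ lies in $I_g(a)$ for at most one literal $a$ of each vertex. So a gate with $k$ children receives at most $nk$ new positions. In view of Lemma 3.1, only the ratio remains to be proved.

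Let $X$ be an optimal solution for $\boldsymbol c\ge\boldsymbol 0$, and let $A_0$ be the stable set given by Lemma 2.3. For each $a\in X$ choose $\pi(a)\in A_0\cap T(a)$, and define

$$
w_u=\sum_{a\in X,\ \pi(a)=u}c(a)\qquad(u\in V).
$$

Then $w(A_0)=c(X)$, so $\Phi$ produces a set $A$ with $w(A)\ge c(X)/\rho$. Every literal is open at the output. By Lemma 3.2, $\Phi^*$ produces a set containing every $a\in X$ with $\pi(a)\in A$. The weight of this set is at least $w(A)$. ∎

The weights $\boldsymbol w$ occur only in the analysis. The circuit $\Phi^*$ does not depend on $\boldsymbol c$ or $X$.

To evaluate $\Phi^*$ we need to understand expansions. A graph is *contraction perfect* if it remains perfect after contracting any set of edges, the empty set included. These graphs are closed under vertex deletion, contraction and the addition of true twins [8, Corollary 1.7 and Lemma 2.2]. The argument for (c) below is the one used there for utter graphs [8, Theorem 2.3].

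**Lemma 3.4.**

(a) *If $g$ is a sum gate, then $g^*$ is the sum of the $h_i^*$. If $g$ is a max gate, then*

$$
g^*=\max_i\Big(h_i^*+\sum\{c(a)\mid a \text{ is open at } g,\ i\in I_g(a)\}\Big). \tag{3.1}
$$

(b) *Every expansion of a comparability graph is a comparability graph.*

(c) *If the complement of $\Gamma$ is contraction perfect, then every expansion of $\Gamma$ is perfect.*

**Proof.** (a) Suppose that $a$ is open at a sum gate $g$ and $i\in I_g(a)$. Then $S(h_j)$ meets $T(\bar a)$ for some $j\ne i$, contrary to Lemma 2.2(b) and (C). So there are no new positions. At a max gate all anticonnected sets are singletons. Two positions are then nonadjacent exactly when they carry the same singleton, which gives (3.1).

(b) Let $<$ be a transitive orientation of $\Gamma$. Two nonadjacent neighbors of a vertex lie on the same side of it in $<$. Hence, if two anticonnected sets are complete to each other, one of them lies entirely below the other. The relation "entirely below" is a transitive orientation of the expansion.

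(c) In the complement of the expansion, $p$ and $q$ are adjacent exactly when $C_p$ and $C_q$ touch in the complement of $\Gamma$. Starting from the complement of $\Gamma$, add a true twin $i_p$ of $i$ for every $p$ and every $i\in C_p$. Delete the original vertices and contract each connected set $\{i_p\mid i\in C_p\}$. The result is the complement of the expansion, and it is perfect. So is the expansion, by the perfect graph theorem. ∎

Let $P_I(G)\subseteq\boldsymbol R^V$ be the convex hull of the solutions of $G$.

**Theorem 3.5.** *Let a closed bidirected graph $G$ be given together with a circuit over $\underline G$ of size $s$ and ratio $\rho$.*

(a) *If every pattern is a comparability graph or the complement of a contraction perfect graph, then a solution within a factor $\rho$ of the optimum of (1.1) can be found in time polynomial in $s$ and the encoding length of $\boldsymbol c$.*

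(b) *If the circuit is tropical, then $L(G)$ has a tropical circuit of size $O(ns)$ and ratio $\rho$.*

(c) *If the circuit is tropical and exact, then $P_I(G)$ is a projection of a polyhedron defined by $O(ns)$ inequalities.*

**Proof.** (a) All patterns of $\Phi^*$ are perfect by Lemma 3.4. Evaluate the gates from the inputs upward, using the algorithm of Grötschel, Lovász and Schrijver [17] for maximum weighted stable sets in perfect graphs. Each value is the weight of a set of literals, so the numbers remain short. Trace back an optimal produced set and extend it to a solution by Lemma 2.1(c).

(b) Combine Theorem 3.3 with Lemma 3.4(a).

(c) Take the circuit in (b) and introduce a nonnegative variable for each node, equal to $c(a)$ at the input $a$. Require each max gate to be at least each of its children, each sum gate to be at least their sum, and the output to be at most 1. This system projects onto $B=\{\boldsymbol c\ge\boldsymbol0\mid\alpha(L(G),\boldsymbol c)\le1\}$.

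The stable set polytope of $L(G)$ consists of the $\boldsymbol z\ge\boldsymbol 0$ with $\max\{\boldsymbol c\cdot\boldsymbol z\mid\boldsymbol c\in B\}\le1$. Dualizing this linear program, as in [22], describes the polytope by a system of size $O(ns)$. Finally, $P_I(G)$ is a projection of the face on which $z(v^+)+z(v^-)=1$ for all $v$. ∎

Our proof of (a) does not extend to all perfect patterns. For instance, the 5-cycle is an expansion of the complement of the 6-cycle.

## 4 A converse for tropical circuits

Let $\Psi$ be an exact tropical circuit of size $s$ over $L(G)$. For $K\subseteq V$, let $N(K)$ be the set of vertices with a neighbor in $K$ in $\underline G$. For each node $g$ of $\Psi$, define

$$
\begin{aligned}
D_g&=\{v\in V\mid v^+,v^-\in S(g)\},\\
Z_g&=\{v\in V\setminus D_g\mid v \text{ has a literal in } S(g) \text{ or a neighbor in } D_g\}.
\end{aligned}
$$

At an input, $D_g=\emptyset$, and at the output, $D_g=V$. At a sum gate, (C) shows that $D_g$ is the union of the sets $D_{h_i}$ and that no two of these touch in $\underline G$.

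A *derivation* is a tree obtained by starting at the output and following one child of each max gate and all children of each sum gate. The labels it reaches form a stable set of $L(G)$, and every produced set is contained in the label set of some derivation. A solution is produced and is a maximal stable set. Hence every solution is the label set of a derivation.

Put $k=\lfloor\log_2s\rfloor$.

**Lemma 4.1.** *For every stable set $A$ of $\underline G$ there is a derivation such that*

(a) *$|A\cap Z_g|\le k$ for each of its nodes $g$, and*

(b) *$D_g\setminus D_h\subseteq Z_h$ whenever it passes from a max gate $g$ to a child $h$.*

**Proof.** Suppose that $g$ occurs in a derivation of a solution $X$. Let $X'\subseteq S(g)$ be the set of labels reached below this occurrence, and let $X''=X\setminus X'$. By (C) at the sum gates above $g$, the set $X''$ does not touch $S(g)$.

Consequently, if a vertex $v$ has a literal in $S(g)$, then the literal of $X$ at $v$ belongs to $X'$. When the derivation passes from a max gate $g$ to $h$, we have $X'\subseteq S(h)$. Thus (b) holds for every derivation of a solution.

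We claim that for $v\in Z_g$ the literal of $X$ at $v$ is determined by $g$ alone. If $v$ has a literal in $S(g)$, it has only one, and that literal belongs to $X$. Otherwise $v$ has a neighbor in $D_g$, so some literal $a$ of $v$ conflicts with a member of $S(g)$. Then $a$ lies in neither $X'$ nor $X''$, and $\bar a\in X$.

Each of the $2^{|A|}$ ways to choose one literal at every vertex of $A$ gives a stable set of $L(G)$. Extend each choice to a solution and fix a derivation of it. By the claim, a node $g$ with $|A\cap Z_g|>k$ occurs in at most $2^{|A|-k-1}<2^{|A|}/s$ of these derivations. There are at most $s$ nodes, so one of the derivations satisfies (a). ∎

**Theorem 4.2.** *Let $G$ be a closed bidirected graph. If $L(G)$ has an exact tropical circuit of size $s$, then $\underline G$ has one of size $s^{O(\log n)}$.*

**Proof.** For each node $g$ of $\Psi$ and each $K\subseteq Z_g$ with $|K|\le k$, define a gate $[g,K]$ by

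$$
[g,K]=
\begin{cases}
0 & \text{if } g \text{ is an input},\\[2pt]
\sum_i\,[h_i,K\cap Z_{h_i}] & \text{if } g \text{ is a sum gate},\\[2pt]
\max_{h,J}\big(w(J)+[h,(K\cup J)\cap Z_h]\big) & \text{if } g \text{ is a max gate}.
\end{cases}
$$

In the last line, $h$ ranges over the children of $g$. The set $J$ ranges over the stable subsets of $D_g\setminus(D_h\cup N(K))$ with $|J|\le k$ and $|(K\cup J)\cap Z_h|\le k$. The output is $[o,\emptyset]$, where $o$ is the output of $\Psi$, and unreachable gates are discarded. The size is $O(sk(n+1)^{2k})=s^{O(\log n)}$.

If $K'$ is disjoint from $D_h$, every vertex of $K'$ with a neighbor in $D_h$ lies in $Z_h$. Hence $D_h\setminus N(K'\cap Z_h)=D_h\setminus N(K')$. It follows by induction that the support of $[g,K]$ is contained in $D_g\setminus N(K)$. In particular, the support of $[h,(K\cup J)\cap Z_h]$ does not touch $J$. So (C) holds for all the sums above.

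Let $A$ be stable in $\underline G$, and take the derivation of Lemma 4.1. We show that $[g,K]$ produces $A\cap D_g$ whenever $g$ occurs in this derivation and $K\subseteq A\cap Z_g$. For inputs this is trivial, and for sum gates it follows by induction.

At a max gate with chosen child $h$, take $J=A\cap(D_g\setminus D_h)$. This set is stable and avoids $N(K)$. Both $J$ and $(K\cup J)\cap Z_h$ are contained in $A\cap Z_h$, so they have at most $k$ elements. The corresponding term produces $J\cup(A\cap D_h)=A\cap D_g$.

At the output we obtain $A$. Hence the circuit is exact. ∎

## 5 A reduction for arbitrary algorithms

We now make no assumption on how an algorithm works.

Fix a solution $X_0$. Exchanging the names $v^+$ and $v^-$, which is the *reflection* at $v$ of [27], changes neither $\underline G$ nor the problem (1.1). We may therefore assume that $X_0=\{v^-\mid v\in V\}$. Then $G$ has no $(-,-)$-edge.

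Order $V$ by putting $u\preceq v$ when $v^+\Rightarrow u^+$, and write ${\downarrow}A$ for the ideal generated by $A$. We use the following facts.

- The vertices with value 1 in a solution form an ideal. This ideal meets every antichain in a stable set of $\underline G$, since an antichain contains only $(+,+)$-edges.
- Every stable set $A$ of $\underline G$ is an antichain. By Lemma 2.1(c), we can find a solution with value 1 on $A$, and hence on ${\downarrow}A$.

The *antichain problem* is the maximum weighted stable set problem on $\underline G$ for weights supported on an antichain. By these facts it is also a special case of (1.1). We reduce both general problems to it. The first reduction is a weight decomposition in the spirit of the local ratio method [2].

Put $\delta=1/n$ and $m=n+\lceil n\ln n\rceil$, so that $\delta m\le2+\ln n$. Both reductions use the following observation.

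(D) If $M_0\ge M_1\ge\dots\ge M_m\ge0$, and $M_{i+1}\le(1-\delta)M_i$ for all but at most $n$ indices $i$, then $M_m\le M_0/n$.

Write $w_{\max}=\max_v w_v$.

**Lemma 5.1.** *Given rational $\boldsymbol w\ge\boldsymbol0$, one can find in polynomial time vectors $\boldsymbol y^0,\dots,\boldsymbol y^{m-1}\ge\boldsymbol 0$, each supported on an antichain, such that every $Y\subseteq V$ satisfies*

$$
y^i(Y)\le w({\downarrow}Y)\ \text{ for all } i,\qquad\text{and}\qquad w(Y)\le w_{\max}+\delta\sum_{i<m}y^i(Y).
$$

**Proof.** Having defined $\boldsymbol y^j$ for $j<i$, put $\boldsymbol z^i=\delta\sum_{j<i}\boldsymbol y^j$ and $R_i=\{v\mid z^i_v<w_v\}$. Assign each $v\in R_i$ to a maximal element $u$ of $R_i$ with $v\preceq u$. Let $y^i_u$ be the total $\boldsymbol w$-weight assigned to $u$. The support of $\boldsymbol y^i$ is an antichain, and the first inequality holds.

Let $M_i=\sum_{v\in R_i}(w_v-z^i_v)$. This sequence is nonincreasing, and $M_i\le w(R_i)=y^i(V)$. We have $R_{i+1}\subseteq R_i$, with strict inclusion at most $n$ times. When equality holds,

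$$
M_{i+1}=M_i-\delta y^i(V)\le(1-\delta)M_i .
$$

By (D), $M_m\le w(V)/n\le w_{\max}$. Since $w(Y)\le z^m(Y)+M_m$, the second inequality follows. ∎

**Lemma 5.2.** *Given rational $\boldsymbol w\ge\boldsymbol0$, one can find in polynomial time antichains $B_0,\dots,B_{m-1}$ such that every antichain $A$ satisfies*

$$
w(A)\le w_{\max}+\delta\sum_{i<m}w(B_i\cap{\downarrow}A).
$$

**Proof.** For an ideal $I$, let $\varphi(I)$ be the maximum weight of an antichain in $I$. We first check that $\varphi$ is supermodular. Let $A\subseteq I$ and $A'\subseteq I'$ be antichains. The maximal elements of $A\cup A'$ form an antichain in $I\cup I'$. The other elements of $A\cup A'$, together with $A\cap A'$, form an antichain in $I\cap I'$. The weights of these two antichains add up to $w(A)+w(A')$, as required.

Having defined $B_j$ for $j<i$, consider the supermodular function

$$
f_i(I)=\varphi(I)-\delta\sum_{j<i}w(B_j\cap I).
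$$

Let $I_i$ be its least maximizer, let $M_i=f_i(I_i)$, and let $B_i$ be a maximum weight antichain in $I_i$. These can be computed in polynomial time, by submodular function minimization over a lattice of sets [17]. The sequence $M_i$ is nonincreasing, and $0\le M_i\le w(B_i)$.

Since $B_i\subseteq I_i$, every ideal $I$ satisfies $f_{i+1}(I\cup I_i)\le f_{i+1}(I_i)$. Supermodularity gives $f_{i+1}(I\cap I_i)\ge f_{i+1}(I)$. Therefore $I_{i+1}\subseteq I_i$, with strict inclusion at most $n$ times. When equality holds,

$$
M_{i+1}=M_i-\delta w(B_i)\le(1-\delta)M_i .
$$

By (D), $f_m({\downarrow}A)\le M_m\le w_{\max}$. The assertion follows from $w(A)\le\varphi({\downarrow}A)$. ∎

**Theorem 5.3.** *Let $G$ be a closed bidirected graph. Consider problem (1.1) on $G$ and the maximum weighted stable set problem on $\underline G$. Given an oracle that approximates either problem within a factor $\rho$ for all nonnegative weights, the other can be approximated within a factor $(2+\ln n)\rho+2$, in polynomial time and with $O(n\log n)$ oracle calls.*

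**Proof.** Either oracle approximates the antichain problem within $\rho$.

To approximate (1.1), apply Lemma 5.1 with $w_v=c(v^+)$. Let $A_i$ be the stable set returned for $\boldsymbol y^i$. Our candidates are $X_0$, a solution with value 1 at a vertex of weight $w_{\max}$, and for each $i$ a solution with value 1 on $A_i$. Let $\beta$ be the best objective value among them.

Let $Y$ be the set of vertices with value 1 in an optimal solution. It meets the support of $\boldsymbol y^i$ in a stable set, so

$$
y^i(Y)\le\rho\,y^i(A_i)\le\rho\,w({\downarrow}A_i)\le\rho\beta .
$$

The optimum is at most $c(X_0)+w(Y)\le2\beta+\delta m\rho\beta$.

To approximate $\alpha(\underline G,\boldsymbol w)$, apply Lemma 5.2. Our candidates are a heaviest vertex and the stable sets returned for the restrictions of $\boldsymbol w$ to the $B_i$. Let $\beta$ be the best weight among them. If $A$ is an optimal stable set, each $B_i\cap{\downarrow}A$ is stable, and so has weight at most $\rho\beta$. Hence $w(A)\le\beta+\delta m\rho\beta$. ∎

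## 6 Classes of bidirected graphs

Many published stable set algorithms build a circuit from the graph alone and then evaluate it; see [21]. Theorem 3.5 applies to each of them.

**Corollary 6.1.** *For closed bidirected graphs $G$, problem (1.1) is solvable in polynomial time when $\underline G$*

(a) *is a circle graph,*

(b) *has no asteroidal triple,*

(c) *belongs to a class with polynomially many minimal separators,*

(d) *is given with a tree decomposition whose bags have bounded stability number, or with a decomposition of bounded mim-width, or*

(e) *is the complement of a unit disk graph whose disks are given.*

*In cases (a)–(d), $P_I(G)$ has an extended formulation of polynomial size. If $\underline G$ is a disk graph whose disks are given, then (1.1) has a polynomial time approximation scheme.*

**Proof.** Use the weighted dynamic programs of [15] for (a), [4] for (b), [12] for (c), and [7] and [3, 5] for (d). Their states and transitions are computed in polynomial time without reference to the weights. They use only maxima and sums, provided that in a tree decomposition we add the weight of a vertex when it leaves the bag. They are therefore exact tropical circuits.

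In case (e), one can list $O(n^2)$ induced bipartite subgraphs of $\underline G$ such that every stable set lies in one of them [6]. This gives a max gate above gates with bipartite patterns.

For disk graphs, the algorithm of [10] takes the best of several shifted dynamic programs. For fixed $\varepsilon>0$ it is a tropical circuit of polynomial size and ratio $1+\varepsilon$. ∎

Two further consequences of closedness need no circuits. Reflect so that $c(v^+)\ge c(v^-)$ for all $v$, and let $H$ be the undirected graph of the $(+,+)$-edges. By Lemma 2.1(c), (1.1) is, up to a constant, the stable set problem on $H$ with weights $c(v^+)-c(v^-)$. This is essentially the reduction of [25, 27].

**Proposition 6.2.** *Let $\mathcal F$ be a finite set of graphs, and consider the closed $G$ for which $\underline G$ has no induced subgraph in $\mathcal F$. If $\mathcal F$ contains a forest whose components each have at most three leaves, then (1.1) is solvable in quasi-polynomial time. Otherwise it is NP-hard.*

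**Proof.** For undirected graphs, the algorithm is due to Gartland et al. [14] and the hardness to Alekseev [1]. Undirected graphs are closed, so the hardness carries over.

Suppose that $u$ and $v$ are adjacent in $\underline G$ but not in $H$, say with a minus sign at $v$. We apply Lemma 2.1(a). If the sign at $u$ is plus, every $H$-neighbor of $v$ is an $H$-neighbor of $u$. If it is minus, the two $H$-neighborhoods are complete to each other. In either case, an induced subgraph of $H$ in which $u$ and $v$ both have degree at least two contains a 4-cycle.

Let $F_0\in\mathcal F$ be a forest as in the statement. Form $F_1$ by attaching one new leaf to each leaf of $F_0$, and two to each isolated vertex. This is a forest of the same kind. An induced $F_1$ in $H$ would give an induced $F_0$ in $\underline G$. So $H$ has no induced $F_1$, and [14] applies to $H$. ∎

Let $\mathrm{STAB}(F)$ be the stable set polytope of $F$, and let $\mathrm{QSTAB}(F)$ be its relaxation by clique and nonnegativity inequalities. The *imperfection ratio* of $F$ is the least $\rho$ with $\mathrm{QSTAB}(F)\subseteq\rho\,\mathrm{STAB}(F)$ [16]. It equals 1 exactly for perfect graphs. The next proposition is thus a quantitative form of Tamura's theorem that the reduction preserves perfectness. Its proof uses one step of Stanley's transfer map [26].

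**Proposition 6.3.** *The imperfection ratio of $H$ is at most that of $\underline G$.*

**Proof.** For each vertex $v$ in turn, delete the edges with a minus sign at $v$. This is the edge elimination of [27]. It preserves closedness and ends with $H$.

Let $F$ and $F'$ be the underlying graphs before and after one step. Split the neighbors of $v$ in $F$ into $N^+$ and $N^-$ according to the sign at $v$. These sets are complete to each other. Suppose that $\mathrm{QSTAB}(F)\subseteq\rho\,\mathrm{STAB}(F)$, and let $\boldsymbol x\in\mathrm{QSTAB}(F')$.

Choose a clique $K_0\subseteq N^-$ maximizing $x(K_0)$. Let $\boldsymbol y$ agree with $\boldsymbol x$, except that $y_v=\max\{x_v-x(K_0),0\}$. For a clique $K$ of $F$ containing $v$, we have $y(K)=x(K\setminus\{v\})\le1$ if $y_v=0$, and $y(K)\le x_v+x(K\cap N^+)\le1$ otherwise. Thus $\boldsymbol y\in\mathrm{QSTAB}(F)$.

Take a random stable set of $F$ with expectation $\boldsymbol y/\rho$, and add $v$ whenever it meets $K_0$. The result is stable in $F'$. It contains $v$ with probability $(y_v+x(K_0))/\rho\ge x_v/\rho$. Hence $\boldsymbol x/\rho\in\mathrm{STAB}(F')$. ∎

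We close by illustrating the transformation of Section 3. A site $v$ costs $q\ge0$. Two facilities $t,t'$ require it, and two others $r,r'$ cannot be built if it is bought. Facility $u$ earns $p_u\ge0$. The constraints are $x_t,x_{t'}\le x_v$ and $x_r,x_{r'}\le1-x_v$. Transitivity adds the four $(+,+)$-edges between $\{r,r'\}$ and $\{t,t'\}$. The underlying graph is a wheel with hub $v$, and it has the exact circuit

$$
\max\{w_v,\ w_r+w_{r'},\ w_t+w_{t'}\}.
$$

Put $c(v^-)=q$ and $c(u^+)=p_u$ for each facility $u$, with all other weights zero. Here $T(v^-)=\{v,r,r'\}$ and $T(v^+)=\{v,t,t'\}$. Only the second child of the max gate has a support that meets $T(v^-)$ and misses $T(v^+)$. So (3.1) gives

$$
\max\{q,\ p_r+p_{r'}+q,\ p_t+p_{t'}\}.
$$

Subtracting the constant $q$ yields the optimal profit $\max\{0,\ p_r+p_{r'},\ p_t+p_{t'}-q\}$. The site is charged once, although two facilities use it and the circuit has no state recording its purchase.
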